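\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{tikz}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact capacitated domination: short proofs for the complexity of uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Nash subgraphs describe the equilibria of a network game in which each buyer of a good shares it with a prescribed number of neighbours, called its capacity. The buyers form the $D$-set.
Gutin, Neary and Yeo proved that uniqueness of the Nash subgraph is decidable in polynomial time. They also proved that, when all capacities equal a fixed integer $k$, uniqueness of the $D$-set is in {\sf P} for $k\le 1$ and {\sf co-NP}-complete for $k\ge 2$.
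We give short proofs of these results.
The algorithms follow from one greedy lemma and Hall's theorem.
Hardness follows from one construction, valid for every $k\ge2$, and one counting inequality. The construction also gives hardness on planar bipartite graphs for every $k\ge 2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A set of vertices in a graph is {\it dominating} if every other vertex has a neighbour in it. One may think of its members as buyers of a good that they share with their neighbours. In the game of \citet{GerkeGHN}, sharing is limited: each buyer nominates as many neighbours as its capacity permits, and only they gain access. In equilibrium a vertex buys exactly when nobody nominates it. The nominations then form a {\it Nash subgraph}, and the buyers form its {\it $D$-set}.

Gerke et al.\ showed that a Nash subgraph always exists. (In directed networks even existence is {\sf NP}-complete; see \citealp{DeligkasGJNY}.) \citet{GutinNY} went on to study two decision problems.

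\medskip
{\sc Nash Subgraph Uniqueness}: {\em does a given capacitated graph have exactly one Nash subgraph?}

\medskip
{\sc $D$-set Uniqueness}: {\em does it have exactly one $D$-set?}

\medskip
\noindent
Their main result is that the first problem is in {\sf P} and the second is {\sf co-NP}-complete. More precisely, if every capacity equals $k$, the second problem is in {\sf P} for $k\in\{0,1\}$ and {\sf co-NP}-complete for each $k\ge2$. We prove all of these statements, together with their characterisation of the capacitated graphs with a unique $D$-set. The only outside results needed for this are Hall's theorem and the {\sf NP}-completeness of 3-SAT.

The larger simplification is in the hardness proof. Gutin et al.\ use different constructions, with separate analyses, for $k=2$ and for $k\ge 3$. From their case $k=2$ we take the idea of encoding a truth assignment by a cycle in a subdivided graph of maximum degree three, with clause vertices padded by neighbours that never buy. We add leaves so that each vertex of that graph, if it buys, is short of capacity by exactly one. Then $k$ cancels from the count, and a single inequality forces the buyers to encode a satisfying assignment. Consistency between a variable and its negation needs no gadget of its own, and the converse needs no case analysis, as it suffices to orient the cycle.

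The second simplification is in the characterisation. The original argument proves existence by induction and then, in two places, glues Nash subgraphs of subgraphs together and repairs their degrees. We replace these three steps by a single greedy choice of an independent set (Lemma~\ref{lem:ext}). The criterion itself, and the use of Hall's theorem on a minimal counterexample, are due to Gutin et al.

Section~\ref{sec:prel} fixes the terminology and Section~\ref{sec:char} proves the characterisation. Sections~\ref{sec:DPs} and~\ref{sec:Ds} treat the two decision problems, and Section~\ref{sec:conc} concludes. The reduction in Section~\ref{sec:Ds} uses only the definitions and can be read on its own.

\section{Preliminaries}\label{sec:prel}

A {\em capacitated graph} $(G,\kappa)$ consists of a finite simple graph $G=(V,E)$ and a function $\kappa:V\to\mathbb{Z}_{\ge0}$. We write $d(v)$ for the degree of $v$ in $G$ and $N(v)$ for its neighbourhood. For $W\subseteq V$ put $N(W)=\bigcup_{w\in W}N(w)$ and $\kappa(W)=\sum_{w\in W}\kappa(w)$.

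\begin{definition}
A {\em Nash subgraph} of $(G,\kappa)$ is a spanning bipartite subgraph $H$ of $G$, with designated partite sets $D$ and $P$, such that $d_H(v)=\min\{d(v),\kappa(v)\}$ for $v\in D$ and $d_H(v)\ge1$ for $v\in P$. The set $D$ is called a {\em $D$-set} of $(G,\kappa)$.
\end{definition}

Equivalently, each $v\in D$ {\em nominates} $\min\{d(v),\kappa(v)\}$ of its neighbours, and the nominated vertices are precisely those outside $D$. We use this language throughout.

As in \citet{GutinNY}, we normalise the input in two ways.

\begin{assumption}\label{ass:deg}
No vertex has capacity larger than its degree.
\end{assumption}

\begin{assumption}\label{ass:zero}
Every edge has an end of positive capacity.
\end{assumption}

For the first, replace $\kappa(v)$ by $\min\{d(v),\kappa(v)\}$. For the second, delete the edges between vertices of capacity zero, which can never carry a nomination. Neither step changes the Nash subgraphs, and the second step preserves Assumption~\ref{ass:deg}.

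Hall's theorem \citep{Hall} states that a bipartite graph has a matching saturating a given partite set if and only if every subset $S$ of that set has at least $|S|$ neighbours. To apply it with capacities, let $W^\kappa$ consist of $\kappa(w)$ copies of each $w\in W$, every copy having the same neighbours as $w$.

\section{Characterisation of Graphs with a Unique $D$-set}\label{sec:char}

We first show how to complete a partial set of nominations. Deleting edges until degrees meet capacities is also a step in the inductive existence proof of \citet{GerkeGHN}; here all deletions are made at the outset.

\begin{lemma}\label{lem:ext}
Let $W\subseteq V$ and let each $w\in W$ nominate $\kappa(w)$ neighbours outside $W$. Let $R$ be the set of vertices that are neither in $W$ nor nominated. If every $v\in R$ has at least $\kappa(v)$ neighbours outside $W$, then these nominations extend to a Nash subgraph with $W\subseteq D$.
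\end{lemma}

\begin{proof}
Let $F$ be an edge-minimal spanning subgraph of $G-W$ with $d_F(v)\ge\kappa(v)$ for all $v\in R$. Call $v\in R$ {\em tight} if equality holds. By minimality, every edge of $F[R]$ has a tight end. Build a maximal independent set $I$ of $F[R]$ greedily, scanning the tight vertices first. Each vertex of $R\setminus I$ has an earlier $F$-neighbour in $I$. That neighbour is tight, being the earlier end of an edge of $F[R]$.

Let each $u\in I$ nominate $\kappa(u)$ of its $F$-neighbours; these lie outside $W\cup I$. Tight vertices of $I$ nominate all their $F$-neighbours, so all of $R\setminus I$ is nominated. This is a Nash subgraph with $D=W\cup I$.
\end{proof}

The case $W=\emptyset$ shows that a Nash subgraph always exists.

Following \citet{GutinNY}, put
\[
X=\{v \mid \kappa(v)=d(v)\},\qquad Y=N(X)\setminus X,\qquad Z=V\setminus(X\cup Y),
\]
and for $W\subseteq Y$ put
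\[
L(W)=\{v\in X\cup Z \mid v \text{ has fewer than } \kappa(v) \text{ neighbours outside } W\}.
\]
A $D$-set that contains $W$ is disjoint from $L(W)$. Note also that $L$ is monotone and that $N(W)\cap X\subseteq L(W)\subseteq N(W)$.

\begin{theorem}\label{thm:char}
Under Assumptions~\ref{ass:deg} and~\ref{ass:zero}, the following are equivalent:
\begin{description}
\item[(a)] $(G,\kappa)$ has exactly one $D$-set;
\item[(b)] $X\cup Z$ is independent, and there is no non-empty $W\subseteq Y$ for which $L(W)$ can be matched into $W^\kappa$;
\item[(c)] $X\cup Z$ is independent, and $|L(W)|>\kappa(W)$ for all non-empty $W\subseteq Y$.
\end{description}
When they hold, the $D$-set is $X\cup Z$.
\end{theorem}

\begin{proof}
{\bf (a) $\Rightarrow$ (b).} Let $D$ be the unique $D$-set. By Lemma~\ref{lem:ext} with $W=\{u\}$, any $\kappa(u)$ neighbours of $u$ that include $N(u)\cap X$ are the nominees of $u$ in some Nash subgraph with $u\in D$. For $u\in X\cup Z$, every choice of $\kappa(u)$ neighbours qualifies. Hence $X\cup Z\subseteq D$, and $D=X\cup Z$ because $X$ nominates all of $Y$. The set $D$ is independent, since otherwise one end of an edge inside it could nominate the other (Assumption~\ref{ass:zero}). For $u\in Y$ no choice can qualify, so
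\begin{equation}\label{eq:many}
|N(u)\cap X|>\kappa(u)\qquad\text{for all } u\in Y.
\end{equation}

Suppose that $W\subseteq Y$ and $L(W)$ is matched into $W^\kappa$. Let each $w\in W$ nominate the vertices matched to its copies and, using \eqref{eq:many}, further vertices of $X$ up to a total of $\kappa(w)$. Every $v\notin W\cup L(W)$ has at least $\kappa(v)$ neighbours outside $W$: by the definition of $L$ if $v\in X\cup Z$, and by \eqref{eq:many} if $v\in Y$. Lemma~\ref{lem:ext} gives $W\subseteq D$, so $W=\emptyset$.

\medskip
{\bf (b) $\Rightarrow$ (c).} Suppose that $W\subseteq Y$ is a minimal non-empty set with $|L(W)|\le\kappa(W)$. Given a non-empty $S\subseteq L(W)$, put $W'=W\setminus N(S)$. Then $L(W')\subseteq L(W)\setminus S$. In particular $W'\ne W$, so $|L(W')|\ge\kappa(W')$ by minimality (trivially so if $W'=\emptyset$). Therefore
\[
|S|\le |L(W)|-|L(W')|\le\kappa(W)-\kappa(W')=\kappa(W\cap N(S)).
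\]
By Hall's theorem $L(W)$ can be matched into $W^\kappa$, contrary to (b).

\medskip
{\bf (c) $\Rightarrow$ (a).} Take any Nash subgraph and put $W=D\cap Y$. As $X\cup Z$ is independent, its vertices can be nominated only by $W$. All of $L(W)$ is nominated, so $|L(W)|\le\kappa(W)$ and hence $W=\emptyset$. Thus no vertex of $X\cup Z$ is nominated, and $D=X\cup Z$.
\end{proof}

Gutin et al.\ state (b) and (c) for sets $W$ without vertices of capacity zero. This makes no difference. A violating set $W$ has $\kappa(W)\ge|L(W)|>0$, so it stays non-empty and violating when those vertices are removed.

\section{Complexity of Nash Subgraph Uniqueness}\label{sec:DPs}

For a unique Nash subgraph, the vertices of $Z$ must have no choice to make. This turns (c) into a matching condition.

\begin{theorem}\label{thm:P}
{\sc Nash Subgraph Uniqueness} can be solved in polynomial time.
\end{theorem}

\begin{proof}
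By Theorem~\ref{thm:char} we may reject unless $X\cup Z$ is independent. Then any choice of nominations by $X\cup Z$ is a Nash subgraph, since $X$ nominates all of $Y$. A vertex $z\in Z$ with $\kappa(z)>0$ has several choices, because $\kappa(z)<d(z)$. So we may also reject unless $\kappa(Z)=0$.

Now exactly one Nash subgraph has $D$-set $X\cup Z$, and $L(W)=N(W)\cap X$ for all $W\subseteq Y$. By Theorem~\ref{thm:char}, it remains to test whether $|N(W)\cap X|>\kappa(W)$ for all non-empty $W\subseteq Y$. By Hall's theorem, this holds if and only if, for each $y\in Y$, the set $Y^\kappa$ with one extra copy of $y$ can be matched into $X$. These are $|Y|$ bipartite matching problems, each of polynomial size by Assumption~\ref{ass:deg}.
\end{proof}

The last step is the standard test for positive surplus; see \citet{LovaszP}. The argument in the arXiv version of \citet{GutinNY} rejects whenever $Z\neq\emptyset$, which needs a small amendment when capacities may be zero. For example, give one leaf of $K_{1,3}$ capacity $0$ and the other three vertices capacity $1$. That leaf lies in $Z$, yet the Nash subgraph is unique.

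\section{Complexity of $D$-set Uniqueness}\label{sec:Ds}

We start with the easy side of the dichotomy.

\begin{theorem}\label{thm:small}
{\sc $D$-set Uniqueness} can be solved in polynomial time when all capacities are at most $1$.
\end{theorem}

\begin{proof}
We have seen that uniqueness implies \eqref{eq:many} and the independence of $X\cup Z$, both of which are easy to test. These conditions also suffice. Vertices of $X$ have degree at most $1$, so the sets $N(y)\cap X$ with $y\in Y$ are disjoint. Hence $|L(W)|\ge\sum_{y\in W}|N(y)\cap X|>\kappa(W)$ for all non-empty $W\subseteq Y$, and Theorem~\ref{thm:char} applies.
\end{proof}

In the next theorem, as in the original statement, capacities are not normalised: a vertex of $D$ of degree at most $k$ nominates all its neighbours.

\begin{theorem}\label{thm:NP}
For each fixed $k\ge2$, {\sc $D$-set Uniqueness} is {\sf co-NP}-complete on graphs in which every capacity equals $k$.
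\end{theorem}

\begin{proof}
A $D$-set always exists, so non-uniqueness is certified by two Nash subgraphs with different $D$-sets. Thus the problem is in {\sf co-NP}.

Let $\varphi$ be an instance of 3-SAT with variables $v_1,\dots,v_n$, where $n\ge2$, and regard its clauses as non-empty sets of literals. Add the clauses $\{v_i,\bar v_i\}$ for $i=1,\dots,n$; this does not affect satisfiability. Let $M$ be the graph formed by the $4$-cycles $a_iv_ib_i\bar v_i$ and the edges $b_ia_{i+1}$, with indices modulo $n$ (Figure~\ref{fig:M}). For a truth assignment $\tau$, deleting the true literals from $M$ leaves an induced cycle $M_\tau$.

\begin{figure}[hbt]
\centering
\begin{tikzpicture}[scale=0.85,
 vx/.style={circle,draw,minimum size=19pt,inner sep=0pt,font=\small}]
\foreach \i in {1,2,3}{
 \node[vx] (a\i) at (4*\i-4,0) {$a_{\i}$};
 \node[vx] (p\i) at (4*\i-2.8,1) {$v_{\i}$};
 \node[vx] (q\i) at (4*\i-2.8,-1) {$\bar v_{\i}$};
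 \node[vx] (b\i) at (4*\i-1.6,0) {$b_{\i}$};
 \draw (a\i)--(p\i)--(b\i)--(q\i)--(a\i);
}
\draw[line width=1.8pt] (a1)--(q1)--(b1)--(a2)--(p2)--(b2)--(a3)--(q3)--(b3);
\draw[line width=1.8pt,rounded corners] (b3)--(11.4,0)--(11.4,-1.8)--(-1,-1.8)--(-1,0)--(a1);
\end{tikzpicture}
\caption{The graph $M$ for $n=3$. The bold cycle is $M_\tau$ when $v_1$, $\bar v_2$ and $v_3$ are true.}\label{fig:M}
\end{figure}

Construct $G$ from $M$ in polynomial time as follows, and give every vertex capacity $k$.
\begin{enumerate}
\item Subdivide each edge by an {\em edge vertex}. For each clause, add a {\em clause vertex} adjacent to its literals.
\item Give each edge vertex $k-2$ new neighbours of its own, and each clause vertex $k-1$. Call these new vertices {\em anchors}.
\item Attach $k+1$ leaves to each anchor, and $k+1-d_M(y)$ leaves to each $y\in V(M)$. This is possible since $d_M(y)\le3\le k+1$.
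\end{enumerate}
Let $A$ be the set of leaves, edge vertices and clause vertices. Both $A$ and its complement are independent. Call the leaves and edge vertices {\em small}. They have degree at most $k$, so a small vertex in $D$ nominates all its neighbours. Every vertex of $M$ has exactly $k+1$ small neighbours.

The following claims show that $G$ has more than one $D$-set if and only if $\varphi$ is satisfiable.

\medskip
{\bf Claim A:} {\em $A$ is a $D$-set. Any other $D$-set contains a vertex of $M$ and no anchor.}

\smallskip
{\em Proof of Claim A:} The set $A$ is independent and every other vertex has a small neighbour, so $A$ is a $D$-set. If a $D$-set is contained in $A$, then no vertex of $A$ is nominated, so it equals $A$. Finally, an anchor in $D$ would keep its $k+1$ leaves out of $D$, and could not nominate them all. $\diamond$

\medskip
{\bf Claim B:} {\em If $\varphi$ is satisfiable, then there is a $D$-set other than $A$.}

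\smallskip
{\em Proof of Claim B:} Let $\tau$ satisfy $\varphi$. Let $D$ consist of $V(M_\tau)$, the clause vertices, and the leaves attached to anchors or to true literals. Orient $M_\tau$ cyclically. Each of its vertices nominates all its small neighbours except the one on its incoming edge, which is nominated by its predecessor. Each clause vertex nominates its $k-1$ anchors and a true literal. Each leaf in $D$ nominates its neighbour, which covers all anchors and true literals, as a literal has $k-1\ge1$ leaves. The nominated vertices are precisely those outside $D$. $\diamond$

\medskip
{\bf Claim C:} {\em If there is a $D$-set $D\ne A$, then $\varphi$ is satisfiable.}

\smallskip
{\em Proof of Claim C:} By Claim A, $W=D\setminus A$ is a non-empty subset of $V(M)$. Let $e(W)$ be the number of edges of $M[W]$, and $c(W)$ the number of clauses contained in $W$. The set $W$ has $(k+1)|W|-e(W)$ small neighbours, and they lie outside $D$. So do the vertices of those $c(W)$ clauses, each having only $k-1$ neighbours outside $W$. Only $W$ can nominate vertices of $A$, so $(k+1)|W|-e(W)+c(W)\le k|W|$. That is,
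\begin{equation}\label{eq:count}
|W|+c(W)\le e(W).
\end{equation}

While $W$ contains both $v_i$ and $\bar v_i$ for some $i$, remove $v_i$ from it. This keeps $W$ non-empty and preserves \eqref{eq:count}: the right side falls by at most $d_M(v_i)=2$, and the left side by at least $2$, since $\{v_i,\bar v_i\}$ is a clause. In the end $W\subseteq V(M_\tau)$ for some $\tau$. A non-empty proper subset of the vertices of a cycle spans fewer edges than it has vertices. Hence \eqref{eq:count} forces $W=V(M_\tau)$ and $c(W)=0$. So no clause consists entirely of false literals, and $\tau$ satisfies $\varphi$. $\diamond$
\end{proof}

The construction gives a little more than the original theorem.

\begin{corollary}\label{cor:planar}
For each fixed $k\ge 2$, {\sc $D$-set Uniqueness} is {\sf co-NP}-complete on planar bipartite graphs in which every capacity equals $k$.
\end{corollary}

\begin{proof}
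By \citet{deBergK}, 3-SAT remains {\sf NP}-complete under the following restriction. Every clause is all-positive or all-negative. The formula comes with a plane drawing of its variable--clause incidence graph in which the variables lie on a horizontal line, the positive clauses and their edges lie above it, and the negative clauses and their edges lie below it.

Number the variables from left to right. Replace each by a small copy of its $4$-cycle, placed as in Figure~\ref{fig:M}, and put the vertex of the clause $\{v_i,\bar v_i\}$ inside it. Draw the edges $b_ia_{i+1}$ with $i<n$ along the line, and take $b_na_1$ around the whole drawing. The rest of $G$ arises by subdividing edges and attaching trees, so $G$ is planar. It is bipartite, with $A$ as one partite set.
\end{proof}

\section{Conclusion}\label{sec:conc}

The proofs locate the difference between the two problems in the vertices of $Z$ with positive capacity. A single such vertex rules out a unique Nash subgraph, and without them both problems reduce to bipartite matching. A unique $D$-set tolerates such vertices, and they can act as clauses. For $k\ge2$ one then has to find a cycle that contains none of a given family of vertex sets. This is a relative of the {\sf NP}-complete problem of finding a path that avoids forbidden pairs \citep{GabowMO}.

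\begin{thebibliography}{9}

\bibitem[de Berg and Khosravi(2012)]{deBergK}
M.~de Berg and A.~Khosravi.
Optimal binary space partitions for segments in the plane.
{\em International Journal of Computational Geometry \& Applications}, 22(3):187--205, 2012.

\bibitem[Deligkas et~al.(2025)]{DeligkasGJNY}
A.~Deligkas, G.~Gutin, M.~Jones, P.~R. Neary and A.~Yeo.
Public goods games in directed networks with constraints on sharing.
arXiv:2511.11475, 2025.

\bibitem[Gabow et~al.(1976)]{GabowMO}
H.~N. Gabow, S.~N. Maheshwari and L.~J. Osterweil.
On two problems in the generation of program test paths.
{\em IEEE Transactions on Software Engineering}, SE-2(3):227--231, 1976.

\bibitem[Gerke et~al.(2024)]{GerkeGHN}
S.~Gerke, G.~Gutin, S.-H. Hwang and P.~R. Neary.
Public goods in networks with constraints on sharing.
{\em Journal of Economic Theory}, 219:105844, 2024. arXiv:1905.01693.

\bibitem[Gutin et~al.(2020)]{GutinNY}
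G.~Z. Gutin, P.~R. Neary and A.~Yeo.
Exact capacitated domination: on the computational complexity of uniqueness.
arXiv:2003.07106, 2020.

\bibitem[Hall(1935)]{Hall}
P.~Hall.
On representatives of subsets.
{\em Journal of the London Mathematical Society}, 10:26--30, 1935.

\bibitem[Lov\'asz and Plummer(1986)]{LovaszP}
L.~Lov\'asz and M.~D. Plummer.
{\em Matching Theory}. North-Holland, 1986.

\end{thebibliography}

\end{document}
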